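# Optimal Stationarity Rates for the Wasserstein Convex-Concave Procedure on the MMD

Claude

*Autonomous unpublished manuscript*

## Abstract

Particle methods for the Maximum Mean Discrepancy (MMD) minimize a non-convex functional over the Wasserstein space, and their general guarantees concern stationarity. For the Gaussian kernel of bandwidth $h$ and an initial MMD at most $\varepsilon$, Bonet, Aubin-Frankowski and Mroueh showed that $K$ steps of the Wasserstein Convex-Concave Procedure (WCCCP) reach a squared gradient norm $O(\varepsilon^2/(hK))$. In this work, we determine how much a better difference-of-convex (DC) decomposition, or a better algorithm, can gain. Among all descent schemes that move mass by maps and depend continuously on their initialization, the optimal worst-case rate is $\Theta(\varepsilon^3/(hK))$, with dimension-free constants. No fixed strongly convex decomposition of the squared MMD attains it, whereas WCCCP applied to the unsquared MMD does. The dependence on $K$ cannot be improved for any target other than a Dirac mass: up to a constant, every summable sequence is a lower bound on the squared gradient norms of some trajectory. The same holds for WCCCP on the Energy Distance with a rotation-invariant target density in dimension $d\ge2$, although one step suffices in dimension one.

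## 1 Introduction

Moving a cloud of particles so as to decrease its MMD to a target distribution is a common approach to sampling and generative modeling [2]. The squared MMD is in general not geodesically convex, so guarantees for arbitrary targets and initializations concern stationarity only. Following Luu et al. [14], Bonet, Aubin-Frankowski and Mroueh [4] write it as a difference of convex functionals and minimize it with WCCCP. They prove that the smallest squared gradient norm among the first $K$ iterates is $O(1/K)$. Their experiments depend strongly on the DC decomposition, and they leave the design of better decompositions open.

There are good reasons to expect that $1/K$ can be beaten. In Euclidean spaces, a Lipschitz Hessian already allows the rate $K^{-4/3}$ [17]. With finitely many particles the squared Gaussian MMD is analytic, so bounded WCCCP trajectories have finite length [3], which gives the rate $K^{-2}$ along each of them. Finally, a decomposition can be tailored to the target.

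The known lower bounds do not settle the question. The rate of the Euclidean DC algorithm is tight [1, 12], but on functions built for that purpose and with a prescribed decomposition. Oracle bounds [5] hide the objective from the algorithm, whereas here it is known. For the MMD, sharp rates and obstructions to uniform rates have been obtained for the energy along the gradient flow [7, 13, 18]. They concern that particular dynamics.

**Contributions.** We prove lower bounds in which the objective is fixed and the algorithm ranges over all *continuous descent schemes*. This class contains WCCCP, and it limits neither the information available nor the work done per step.

For the Gaussian kernel, we obtain the lower bound $\varepsilon^3/(hK)$ for every such scheme, and we show that the larger bound of [4] is tight for their method (Theorem 1). We then give a DC decomposition that attains $\varepsilon^3/(hK)$ (Theorem 4). Hence the guarantee of [4] can be improved by a factor $\varepsilon$ and no more. We also show that every non-Dirac target is a worst case for the dependence on $K$ (Theorem 2), and we treat the Energy Distance (Theorem 3).

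The closest result to ours is that of Gratton and Toint [12]. For each $\delta>0$, they construct a function on $\mathbb R$ and one decomposition whose squared gradients decay like $k^{-1-\delta}$. Our characterization by summable sequences is analogous to one for the values of convex gradient flows in Hilbert spaces [19]. Slow escape from saddles [9], topological obstructions to algorithms [20] and topological arguments for particle flows [6] are also earlier ideas. Our argument assigns light particles to each iteration. A fixed-point theorem then places all of them on a slope at their assigned times, however the algorithm couples them.

**Notation.** We write $\mathcal P_2$ for the probability measures on $\mathbb R^d$ with finite second moment, and $L^2=L^2([0,1];\mathbb R^d)$, with norm $\|\cdot\|$. For a functional $G$ on $\mathcal P_2$ and $X\in L^2$, we set $G(X)=G(\mathrm{law}\,X)$. A *probability sequence* is a sequence $(a_k)_{k\ge0}$ of nonnegative numbers with sum one.

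## 2 Background

We first recall the properties of the MMD that we need, and then the algorithm and guarantee of [4].

**Convexity and gradients.** A functional $G$ is $\alpha$-totally convex if $X\mapsto G(X)$ is $\alpha$-strongly convex on $L^2$. It is Wasserstein differentiable if and only if this lift is Fréchet differentiable, and then $\nabla G(X)=\nabla_{W_2}G(\mathrm{law}\,X)\circ X$ [11].

**Maximum Mean Discrepancy.** Except in Section 3.4, the kernel is $\psi(x-y)$, where $\psi$ is positive definite, smooth with bounded derivatives, and vanishes at infinity, with $\psi(0)=1$. Let $\mathcal H$ be its reproducing kernel Hilbert space. Given a target $\nu\in\mathcal P_2$, set

$$f_\mu=\psi*(\mu-\nu),\qquad D(\mu)=\mathrm{MMD}(\mu,\nu)=\|f_\mu\|_{\mathcal H},\qquad F=\tfrac12D^2 .$$

Then $\nabla_{W_2}F(\mu)=\nabla f_\mu$. Along iterates $X_k$ with laws $\mu_k$, we write $g_k=\|\nabla f_{\mu_k}\|_{L^2(\mu_k)}$.

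Let $\rho^2=\max_{|e|=1}\partial_e^4\psi(0)$. The reproducing property gives $\|\nabla^2\xi(x)\|_{\rm op}\le\rho\|\xi\|_{\mathcal H}$ for $\xi\in\mathcal H$. Since $F(\mu')\ge F(\mu)+\int f_\mu\,d(\mu'-\mu)$, Taylor's formula yields a semiconvexity estimate of the kind found in [2]:

$$F(Y)\ge F(X)+\langle\nabla F(X),Y-X\rangle-\tfrac{\rho}{2}D(X)\|Y-X\|^2 .\tag{1}$$

For the Gaussian kernel $\psi(z)=e^{-|z|^2/(2h)}$, we have $\rho=\sqrt3/h$ and $|\nabla\xi(x)|\le\|\xi\|_{\mathcal H}/\sqrt h$.

**The Wasserstein Convex-Concave Procedure.** Let $\Phi=G^+-G^-$, where $G^\pm:\mathcal P_2\to\mathbb R$ are $\alpha^\pm$-totally convex with $\alpha^\pm\ge0$, and $G^-$ is differentiable. WCCCP takes

$$X_{k+1}\in\operatorname*{argmin}_{Y\text{ a function of }X_k}J_{X_k}(Y),\qquad J_X(Y)=G^+(Y)-\langle\nabla G^-(X),Y\rangle .\tag{2}$$

As in [4], we assume that these problems have solutions. With $\alpha=\alpha^++\alpha^-$, Proposition 5 of [4] and its proof give

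$$\Phi(X_k)-\Phi(X_{k+1})\ge\tfrac\alpha2\|X_{k+1}-X_k\|^2 .\tag{3}$$

If moreover $\Phi=F$, $\alpha>0$ and $\nabla G^+$ is $L$-Lipschitz, they give

$$\sum_{j\ge k}g_j^2\le\frac{2L^2}{\alpha}\Big(F(\mu_k)-\lim_{j\to\infty}F(\mu_j)\Big),\qquad\text{hence}\qquad\min_{k<K}g_k^2\le\frac{L^2D(\mu_0)^2}{\alpha K}.\tag{4}$$

The decompositions of [4] come from splitting $\psi$ into a difference of convex functions. Their *Jordan splitting* of the Gaussian kernel has $\alpha=\alpha^+=1/h$ and $L\le3.05/h$.

## 3 Lower Bounds for Continuous Schemes

In this section, we define the class of algorithms and check that it contains WCCCP. We then treat the Gaussian kernel, arbitrary targets, and the Energy Distance. Proofs are given in Appendix B.

### 3.1 Continuous Descent Schemes

> **Definition 1.** A *continuous descent scheme at level $\varepsilon$* is a sequence of maps $S_k:\{X\in L^2:D(X)\le\varepsilon\}\to L^2$, with $S_0$ the identity, such that:
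>
> 1. each $S_k$ is continuous;
> 2. $S_k(X)=T\circ X$ for some measurable $T$, which may depend on $k$ and $X$;
> 3. $D(S_k(X))\le D(X)$.
>
> Its iterates are $X_k=S_k(X_0)$. It has *modulus* $\alpha>0$ if all its trajectories satisfy (3) with $\Phi=F$. By convention, every scheme has modulus $0$.

The maps may depend on $\nu$ in any way. Momentum, preconditioning, higher derivatives and inexact inner solvers are allowed whenever the three conditions hold.

None of the conditions can be dropped from our results. Without the first, one step could run gradient descent until the gradient is small. Without the second, it could jump to $\nu$. Without the third, it could jump to a critical Dirac mass.

**Proposition 1.** *Let $\Phi\in\{F,D\}$. Assume that $\alpha^+>0$, or that $\Phi=F$ and $\alpha^->\rho\varepsilon$. Then WCCCP is a continuous descent scheme at level $\varepsilon$. If $\Phi=F$, it has modulus $\alpha^++\alpha^-$.*

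Thus every decomposition to which (4) applies is covered for small $\varepsilon$. By composition, so is any prescribed sequence of decompositions satisfying Proposition 1.

### 3.2 The Gaussian Kernel

A single target with two atoms gives explicit bounds in all the parameters.

**Theorem 1.** *Let $d\ge1$, $\psi(z)=e^{-|z|^2/(2h)}$ and $\nu=\frac12(\delta_u+\delta_v)$ with $|u-v|=10\sqrt h$. Let $0<\varepsilon\le10^{-3}$. Consider a continuous descent scheme at level $\varepsilon$ with modulus $\alpha\ge0$, and set $\ell=1+\lfloor\alpha h/(4\varepsilon)\rfloor$. For every probability sequence $(a_j)$, there is an initialization supported on the segment $[u,v]$, with $D(\mu_0)<\varepsilon$, such that*

$$g_k^2\ \ge\ 2\cdot10^{-5}\,\frac{\varepsilon^3}{h}\,a_{\lfloor k/\ell\rfloor}\qquad\text{for all }k\ge0.\tag{5}$$

*In particular, for each $K\ge\ell$ some such initialization satisfies*

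$$\min_{k<K}g_k^2\ \ge\ \frac{10^{-5}}{K}\max\Big\{\frac{\varepsilon^3}{h},\ \frac{\alpha\varepsilon^2}{4}\Big\}.\tag{6}$$

For the Jordan splitting, (4) and (6) show that the worst case has exact order $\varepsilon^2/(hK)$ once $K\ge1/\varepsilon$. No other fixed decomposition of $F$ with $\alpha>0$ improves the order $\varepsilon^2/K$.

**Remark 1.** The initializations we construct are atomic. However, $X_0\mapsto\min_{k<K}g_k^2$ is continuous. For each $K$, the bound (6) therefore holds, with any smaller constant, on a nonempty open subset of $L^2$. This set contains initializations with smooth positive densities, as well as uniform empirical measures.

### 3.3 Arbitrary Targets

One might attribute Theorem 1 to the gap between the two modes of $\nu$. In fact the dependence on $K$ is the same for Gaussian targets, and for all others except Dirac masses.

**Theorem 2.** *Let $\psi$ be as in Section 2, let $\nu\in\mathcal P_2$ not be a Dirac mass, and let $\varepsilon>0$. There is $c=c(\psi,\nu,\varepsilon)>0$ with the following property. For every continuous descent scheme at level $\varepsilon$ and every probability sequence $(a_k)$, some compactly supported initialization with $D(\mu_0)<\varepsilon$ satisfies*

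$$g_k^2\ge c\,a_k\qquad\text{for all }k\ge0 .$$

The assumption on $\nu$ is necessary, since a constant map reaches a Dirac target in one step. Together with (4), the theorem describes exactly how slow WCCCP can be.

**Corollary 1.** *Let $\nu$ not be a Dirac mass, and consider WCCCP for any decomposition satisfying the assumptions of (4). Let $\varepsilon>0$ and $b_k\ge0$.*

1. *There are $c>0$ and a trajectory with $D(\mu_0)<\varepsilon$ and $g_k^2\ge c\,b_k$ for all $k$ if and only if $\sum_kb_k<\infty$.*
2. *If $b_k$ decreases to $0$, there are $c>0$ and a trajectory with $D(\mu_0)<\varepsilon$ and $F(\mu_k)-\lim_jF(\mu_j)\ge c\,b_k$ for all $k$.*

For instance, a single trajectory can satisfy $\min_{k<K}g_k^2\ge c/(K\log^2K)$ for all $K\ge2$. It has $\sum_kg_k=\infty$. The finite-length property therefore fails for infinitely many particles, even when the kernel is analytic.

### 3.4 The Energy Distance

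We now take $\psi(z)=-|z|$, so that $F$ is half the Energy Distance. The decomposition used in [4] is $G^-(\mu)=\frac12\iint|x-y|\,d\mu\,d\mu$ and $G^+(\mu)=\int V\,d\mu+\text{const}$, with $V=|\cdot|*\nu$. For atomless $\mu$, one step applies the map

$$T(x)=\operatorname*{argmin}_y\ V(y)-\langle R_\mu(x),y\rangle,\qquad R_\mu(x)=\int\frac{x-z}{|x-z|}\,d\mu(z).\tag{7}$$

For $d=1$, this is the distribution function of $\mu$ followed by the quantile function of $\nu$, so $\mu_1=\nu$. This reflects the geodesic convexity of the Energy Distance on the line [10]. Higher dimensions behave very differently.

**Theorem 3.** *Let $d\ge2$, let $\nu\in\mathcal P_2$ have a rotation-invariant density, and let $\varepsilon>0$. There is $c>0$ such that, for every probability sequence $(a_k)$, the iterates of (7) from some atomless, compactly supported $\mu_0$ with $F(\mu_0)<\varepsilon^2/2$ satisfy $g_k^2\ge c\,a_k$ for all $k$.*

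This is again exact when the density is bounded. Indeed, $\nabla V$ is then Lipschitz with constant $L=\sup_x\int|x-y|^{-1}d\nu(y)<\infty$. Comparing the minimizer in (2) with a gradient step gives $F(\mu_k)-F(\mu_{k+1})\ge g_k^2/(2L)$, so $\sum_kg_k^2<\infty$.

## 4 An Optimal DC Decomposition for the Maximum Mean Discrepancy

We return to smooth kernels. The two terms of (6) differ by a factor of order $\varepsilon$, and (1) explains why. Near the target, the negative curvature of $F$ is only of order $\rho\varepsilon$, while a fixed decomposition keeps its modulus $\alpha$. Removing the square corrects this mismatch.

> We apply WCCCP to the MMD itself, with $G^-(\mu)=\rho\int|x|^2d\mu$ and $G^+=D+G^-$. This gives
> $$X_{k+1}=\operatorname*{argmin}_{Y}\ D(Y)+\rho\|Y-X_k\|^2 .\tag{8}$$

Working with the norm of a residual instead of its square is a known device in nonlinear least squares [16], and the weak convexity of such compositions is standard [8]. Here it matches our lower bound, with no knowledge of $\varepsilon$ or $K$.

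**Theorem 4.** *For every $\nu\in\mathcal P_2$, the functional $G^+$ above is $\rho$-totally convex, and (8) is a continuous descent scheme at every level. Its iterates satisfy*

$$\sum_{k\ge1}g_k^2\le\tfrac89\,\rho\,D(\mu_0)^3 .$$

Combining this with (5), for $\alpha=0$ and $a_0=\dots=a_{K-1}=1/K$, gives the optimal rate.

**Corollary 2.** *For the Gaussian kernel and all $d\ge1$, $h>0$, $K\ge2$ and $0<\varepsilon\le10^{-3}$,*

$$2\cdot10^{-5}\,\frac{\varepsilon^3}{hK}\ \le\ \sup_{\nu}\ \inf_{(S_k)}\ \sup_{D(X_0)\le\varepsilon}\ \min_{k<K}g_k^2\ \le\ 4\,\frac{\varepsilon^3}{hK},$$

*where the infimum is over all continuous descent schemes at level $\varepsilon$.*

**Table 1.** Worst-case value of $\min_{k<K}g_k^2$ for the Gaussian kernel, up to absolute constants, for small $\varepsilon$ and $K\ge\max(\ell,2)$.

| Method | Upper bound | Lower bound (Theorem 1) |
|---|---|---|
| WCCCP on $F$, Jordan splitting | $\varepsilon^2/(hK)$, by [4] | $\varepsilon^2/(hK)$ |
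| WCCCP on $F$, constants $\alpha$ and $L$ | $L^2\varepsilon^2/(\alpha K)$, by [4] | $\alpha\varepsilon^2/K$ |
| Best continuous descent scheme | $\varepsilon^3/(hK)$, attained by (8) | $\varepsilon^3/(hK)$ |

## 5 Conclusion

We determined the optimal stationarity rate of continuous descent schemes for the Gaussian MMD. A better DC decomposition gains one power of the initial discrepancy, and it suffices to decompose the MMD instead of its square. The dependence on the number of iterations cannot be improved for any non-Dirac target. A faster guarantee for a descent method must therefore restrict the initialization, split atoms, or make discontinuous decisions.

# Appendix

Appendix A describes what the results do not cover, and Appendix B contains the proofs.

## A Limitations

Our bounds are worst-case, and the hard initialization depends on the scheme. The densities in Remark 1 are not bounded uniformly in $K$. Faster rates under an $L^p$ bound on the initial density, as in [13], are therefore not excluded.

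Like [4], we count outer iterations. The subproblems (8) are strongly convex but become less smooth as $D\to0$, and we make no claim about their cost. Finally, Theorem 3 concerns the decomposition (7) and rotation-invariant targets only.

## B Proofs

### B.1 Proof of Proposition 1

Let $D(X)\le\varepsilon$. The functional $G^+=\Phi+G^-$ is continuous. Given $Y\in L^2$, take copies $Y_1,Y_2,\dots$ of $Y$ that are conditionally independent given $X$. We may enlarge the probability space for this, since only laws matter. Their running averages converge in $L^2$ to $\mathbb E[Y|X]$, and by convexity each average has $G^+$-value at most $G^+(Y)$. Since $\nabla G^-(X)$ is a function of $X$, we obtain

$$J_X(\mathbb E[Y|X])\le J_X(Y).$$

Hence any solution $X^+$ of (2) minimizes $J_X$ over all of $L^2$, and a solution always exists when $\alpha^+>0$. By (3), $D(X^+)\le D(X)\le\varepsilon$.

Next, for all $Y\in L^2$,

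$$J_X(Y)-J_X(X^+)\ge\tfrac\gamma2\|Y-X^+\|^2,$$

where $\gamma=\alpha^+$ in the first case. In the second case, $J_X$ is the sum of $F$, $G^-$ and a linear term, and its gradient vanishes at $X^+$. Then (1) gives the inequality with $\gamma=\alpha^--\rho\varepsilon>0$. In particular, $X^+$ is unique.

Adding this inequality for two inputs $X$ and $Z$, each evaluated at the other's solution, gives

$$\gamma\|X^+-Z^+\|\le\|\nabla G^-(X)-\nabla G^-(Z)\| .$$

The gradient of a Fréchet differentiable convex function is continuous, so $X\mapsto X^+$ is continuous. Its iterates satisfy Definition 1, and the modulus is given by (3). ∎

### B.2 Placing particles at prescribed times

All our lower bounds use the following construction. There are $N$ particles called *anchors*, which start at $z_1,\dots,z_N$, and a finite or countable set $P$ of particles called *probes*. All masses are positive and they sum to one.

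Each probe $j$ has a partner $i_j\in\{2,\dots,N\}$, a time $k_j$ and a ratio $\theta_j\in[0,1]$. For $s\in[0,1]^P$, it starts at $(1-s_j)z_1+s_jz_{i_j}$. We denote the positions of anchors and probes at time $k$ by $y_i^k(s)$ and $x_j^k(s)$. The cube $[0,1]^P$ carries the product topology.

**Lemma 1.** *Assume that all positions are continuous in $s$, and that particles starting at the same point stay together. Let $\varphi_k(s,x)$ be real-valued and jointly continuous, and set*

$$A_j=\varphi_{k_j}(s,y_1^{k_j}),\qquad B_j=\varphi_{k_j}(s,y_{i_j}^{k_j}),\qquad C_j=\varphi_{k_j}(s,x_j^{k_j}).$$

*Then there is $s$ such that, for every $j\in P$, either $A_j=B_j$ or $C_j=(1-\theta_j)A_j+\theta_jB_j$.*

*Proof.* This is the Poincaré–Miranda argument [15]. Define the continuous function

$$\chi_j(s)=(B_j-A_j)\big(C_j-(1-\theta_j)A_j-\theta_jB_j\big).$$

If $s_j=0$, then $C_j=A_j$ and $\chi_j\le0$. If $s_j=1$, then $C_j=B_j$ and $\chi_j\ge0$.

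Consider the map of the cube whose $j$-th coordinate is the projection of $s_j-\chi_j(s)$ onto $[0,1]$. It is continuous, so it has a fixed point $s$ by the Schauder–Tychonoff theorem. At this point, $\chi_j>0$ would force $s_j=0$, and $\chi_j<0$ would force $s_j=1$. Both contradict the signs above, so every $\chi_j$ vanishes. ∎

To apply the lemma to a scheme, divide $[0,1]$ into intervals whose lengths are the masses. Let $X_0(s)$ equal the starting position of each particle on its interval. The map $s\mapsto X_0(s)\in L^2$ is continuous by dominated convergence. If $D(X_0(s))\le\varepsilon$ for all $s$, conditions 1 and 2 of Definition 1 give both hypotheses of Lemma 1.

### B.3 Proof of Theorem 1

Dividing positions by $\sqrt h$ leaves $D$ unchanged and multiplies $g_k^2$ and $\alpha$ by $h$. We may therefore assume $h=1$. Set $t=\varepsilon/\sqrt2$ and $\eta=10^{-3}t$. For a probability measure $\lambda$, consider

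$$\mu=(\tfrac12+t-\eta)\delta_{y_1}+(\tfrac12-t)\delta_{y_2}+\eta\lambda .$$

We first show that the excess mass at $y_1$ creates a slope around it.

**Lemma 2.** *If $(y_1,y_2)=(u,v)$, then $D(\mu)<\varepsilon$. For any $y_1,y_2,\lambda$ with $D(\mu)\le\varepsilon$, we have $|y_1-y_2|\ge8$ and*

$$|\nabla f_\mu(x)|\ge t/4\qquad\text{whenever }\tfrac12\le|x-y_1|\le\tfrac32 .$$

*Proof.* In this proof, norms and inner products are those of $\mathcal H$. Write $\psi_x=\psi(\cdot-x)$ and

$$U=\psi_u+\psi_v,\qquad f^0=\tfrac12(\psi_{y_1}+\psi_{y_2}-U),\qquad\omega=\psi_{y_1}-\psi_{y_2}.$$

Then

$$f_\mu=f^0+t\omega+\eta(\psi*\lambda-\psi_{y_1}).\tag{9}$$

Since $0<\psi\le1$, the MMD between two probability measures is less than $\sqrt2$. Moreover, $f_\mu-f^0=t\,\psi*(\pi-\delta_{y_2})$ for the probability measure $\pi=(1-\eta/t)\delta_{y_1}+(\eta/t)\lambda$. Hence $\|f_\mu-f^0\|<\varepsilon$, which proves the first claim. From now on $D(\mu)\le\varepsilon$, so $\|f^0\|^2\le8t^2$.

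**Locating the two atoms.** Expanding $\|f^0\|^2$ gives

$$\big(1-U(y_1)\big)+\big(1-U(y_2)\big)+\psi(y_1-y_2)\le2\|f^0\|^2\le8\cdot10^{-6}.$$

At every point, one of the two terms of $U$ is at most $e^{-25/2}<4\cdot10^{-6}$. It follows that $U(y_i)\ge1-2\cdot10^{-5}$ and $\psi(y_1-y_2)\le2\cdot10^{-5}$. Thus each $y_i$ is within distance $1$ of $u$ or $v$, and they are not near the same point. Exchanging $u$ and $v$ if necessary, $|y_1-u|\le1$ and $|y_2-v|\le1$. In particular, $|y_1-y_2|\ge8$.

**Bounding $\langle f^0,\omega\rangle$.** Let $p=\psi_{y_1}-\psi_u$ and $q=\psi_{y_2}-\psi_v$, so that $p+q=2f^0$. From $\|p\|^2=2-2\psi(y_1-u)$ we get $|y_1-u|\le2\|p\|$, and likewise $|y_2-v|\le2\|q\|$. The gradient and Hessian of $\psi$ have norm below $10^{-12}$ on $\{|z|\ge8\}$. Hence

$$|\langle p,q\rangle|\le4\cdot10^{-12}\|p\|\|q\|,\qquad|\langle\psi_v,p\rangle|\le2\cdot10^{-12}\|p\|,\qquad|\langle\psi_u,q\rangle|\le2\cdot10^{-12}\|q\| .$$

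Since $\|p+q\|^2\le32t^2$, we have $\|p\|^2+\|q\|^2\le33t^2$. Using $\langle\psi_{y_1}+\psi_{y_2},\omega\rangle=0$ and $U(u)=U(v)$, we find

$$2\langle f^0,\omega\rangle=\langle U,q\rangle-\langle U,p\rangle .$$

As $\langle\psi_u,p\rangle=-\|p\|^2/2$ and $\langle\psi_v,q\rangle=-\|q\|^2/2$, this yields

$$|\langle f^0,\omega\rangle|\le8.25\,t^2+10^{-11}t\le0.006\,t .$$

**Final bound.** By (9), $\|f^0+t\omega\|\le\varepsilon+\sqrt2\eta=1.001\sqrt2\,t$. Also $\|\omega\|^2\ge1.999$. Therefore

$$\|f^0\|^2=\|f^0+t\omega\|^2-t^2\|\omega\|^2-2t\langle f^0,\omega\rangle\le(2.005-1.999+0.012)\,t^2=0.018\,t^2 .$$

By (9) again, $\|f_\mu-t\omega\|\le0.14\,t$, so $|\nabla f_\mu-t\nabla\omega|\le0.14\,t$ everywhere. On the stated annulus, $|\nabla\psi_{y_1}|\ge0.44$ and $|\nabla\psi_{y_2}|\le0.01$. Hence $|\nabla f_\mu|\ge0.29\,t$ there. ∎

We now prove the theorem. Take anchors at $z_1=u$ and $z_2=v$, with masses $\frac12+t-\eta$ and $\frac12-t$. For each $j$ with $a_j>0$, take a probe of mass $m_j=\eta a_j$, time $k_j=(j+1)\ell-1$ and ratio $\frac12$. By Lemma 2, $D(X_0(s))<\varepsilon$ for all $s$, so Lemma 2 applies to every iterate.

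Use Lemma 1 with $\varphi_k(s,x)=\min(|x-y_1^k(s)|,2)$. Here $A_j=0$ and $B_j=2$. We obtain an initialization for which every probe $j$ is at distance exactly $1$ from the first anchor at time $k_j$.

We claim that

$$g_k\ge t\sqrt{m_j}/4\qquad\text{whenever }\lfloor k/\ell\rfloor=j.\tag{10}$$

For $k=k_j$, this follows from Lemma 2. Otherwise $\alpha>0$ and $0<k_j-k\le\alpha/(4\varepsilon)$. Let $\Delta=\|X_{k_j}-X_k\|$. By Cauchy–Schwarz, (3), and (1) with $\rho=\sqrt3$,

$$\Delta^2\le\frac{2(k_j-k)}{\alpha}\big(F(X_k)-F(X_{k_j})\big)\le\frac1{2\varepsilon}\Big(g_k\Delta+\frac{\sqrt3\,\varepsilon}{2}\Delta^2\Big).$$

Hence $\Delta\le g_k/\varepsilon$. If (10) failed, we would have $\Delta<\sqrt{m_j}/4$. Probe $j$ and the first anchor both have mass at least $m_j$, so each would be displaced by less than $1/4$ between times $k$ and $k_j$. The probe would then lie in the annulus at time $k$, and Lemma 2 would give (10), a contradiction.

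Thus $g_k^2\ge10^{-3}t^3a_j/16\ge2\cdot10^{-5}\varepsilon^3a_j$, which is (5). For (6), take $(a_j)$ uniform on the first $\lceil K/\ell\rceil\le2K/\ell$ indices, and use $\ell\ge\max\{1,\alpha h/(4\varepsilon)\}$. ∎

### B.4 Proof of Theorem 2

We need two lemmas in place of Lemma 2. The first chooses masses for the anchors such that $f_\mu$ cannot become constant on them. We state it in a form that also covers the Energy Distance.

Let $\Omega$ be a Borel subset of a Euclidean space. Let $\Gamma$ be a bounded symmetric kernel and $W$ a bounded function on $\Omega$, both measurable. Set

$$F(\mu)=\tfrac12\iint\Gamma\,d\mu\,d\mu+\int W\,d\mu+\text{const},\qquad f_\mu=\int\Gamma(\cdot,y)\,d\mu(y)+W .$$

For a probability vector $w\in\mathbb R^N$, let $E(w)=\inf_{y\in\Omega^N}F(\sum_iw_i\delta_{y_i})$.

**Lemma 3.** *Suppose $E(w^0)<\delta\le E(w^1)$. There are $w$ in the open segment $(w^0,w^1)$, points $z\in\Omega^N$, and numbers $\eta\in(0,\frac12]$, $\kappa>0$ and $\delta'<\delta$ such that, for every probability measure $\lambda$ on $\Omega$:*

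*(a) $F\big((1-\eta)\sum_iw_i\delta_{z_i}+\eta\lambda\big)\le\delta'$;*

*(b) if $y\in\Omega^N$ and $\mu=(1-\eta)\sum_iw_i\delta_{y_i}+\eta\lambda$ satisfies $F(\mu)\le\delta'$, then $\max_i|f_\mu(y_i)-f_\mu(y_1)|\ge\kappa$.*

*Proof.* Let $q=w^1-w^0$, so that $\sum_iq_i=0$ and $\sum_i|q_i|\le2$. The function $e(r)=E(w^0+rq)$ is Lipschitz on $[0,1]$, as an infimum of uniformly Lipschitz functions. It must have a positive derivative somewhere before it first reaches $\delta$. Fix $r\in(0,1)$ with $e(r)<\delta$ and $e'(r)=8\kappa>0$, and set $w=w^0+rq$. Choose $\tau\in(0,1-r)$ so small that

$$e(r+\tau)\ge e(r)+6\kappa\tau,\qquad2\tau\|\Gamma\|_\infty\le\kappa,\qquad e(r)+\kappa\tau<\delta .$$

Suppose that $\sigma=\sum_iw_i\delta_{y_i}$ satisfies $F(\sigma)\le e(r)+\kappa\tau$. Changing its weights by $\tau q$ gives

$$e(r+\tau)\le F(\sigma)+\tau\sum_iq_if_\sigma(y_i)+2\tau^2\|\Gamma\|_\infty .$$

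Hence $\sum_iq_i\big(f_\sigma(y_i)-f_\sigma(y_1)\big)\ge4\kappa$, and so

$$\max_i|f_\sigma(y_i)-f_\sigma(y_1)|\ge2\kappa.\tag{11}$$

Choose $\eta$ so small that replacing any $\sigma$ by $(1-\eta)\sigma+\eta\lambda$ changes $F$ by at most $\kappa\tau/4$, and changes $f_\sigma$ by at most $\kappa/2$ in supremum norm. Choose $z$ with $F(\sum_iw_i\delta_{z_i})\le e(r)+\kappa\tau/4$, and set $\delta'=e(r)+\kappa\tau/2$. Then (a) holds. Under the hypothesis of (b), we have $F(\sum_iw_i\delta_{y_i})\le e(r)+\kappa\tau$, so (b) follows from (11). ∎

The second lemma is a uniform version of Sard's theorem, in the spirit of [21], for the functions $f_\mu=\psi*(\mu-\nu)$. These take values in $[-2,2]$.

**Lemma 4.** *For every $\kappa>0$ there is an integer $M\ge2$ with the following property. For every probability measure $\mu$ and all $A,B\in[-2,2]$ with $|B-A|\ge\kappa$, there is $l\in\{1,\dots,M-1\}$ such that $|\nabla f_\mu|\ge1/M$ on the level set $\{f_\mu=A+\frac lM(B-A)\}$.*

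*Proof.* Suppose that $(\mu_M,A_M,B_M)$ is a counterexample for each $M$. Along a subsequence, $A_M$ and $B_M$ converge to distinct limits. Choose a nondegenerate closed interval $I$ strictly between these limits, and $\tau>0$, such that $\operatorname{dist}(I,0)>\tau$. Choose $R$ such that $|\psi|\le\tau/4$ outside the ball $B(0,R)$.

If $|f_{\mu_M}(x)|\ge\tau$, then $(\mu_M+\nu)(B(x,R))\ge\tau/2$. A family of such points at mutual distances greater than $2R$ therefore has at most $4/\tau$ elements. A maximal family $(c_{M,n})_n$ gives a cover of $\{|f_{\mu_M}|\ge\tau\}$ by closed balls of radius $2R$.

Pass to a subsequence along which the number of balls is constant. By Arzelà–Ascoli, we may also assume that each $f_{\mu_M}(c_{M,n}+\cdot)$ converges locally uniformly, with all derivatives, to a smooth function $\xi_n$.

Every $b\in I$ is a limit of levels $A_M+\frac{l_M}{M}(B_M-A_M)$. By assumption, each of these levels is attained at a point where $|\nabla f_{\mu_M}|<1/M$. For large $M$ that point lies in one of the balls, so by compactness $b$ is a critical value of some $\xi_n$. The critical values of finitely many smooth functions thus cover $I$, which contradicts Sard's theorem. ∎

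We now prove the theorem. We have $\psi(z)<1$ for $z\ne0$, since otherwise the positive definite function $\psi$ would be periodic. As $\nu$ is not a Dirac mass, $\|\psi*\nu\|_{\mathcal H}<1$. Hence $D(\delta_x)\ge1-\|\psi*\nu\|_{\mathcal H}>0$ for all $x$. Set

$$\delta=\min\Big\{\tfrac12\varepsilon^2,\ \inf_xF(\delta_x)\Big\}>0 .$$

Take $\Omega=\mathbb R^d$, $w^0=(1/N,\dots,1/N)$ and $w^1=(1,0,\dots,0)$. Sampling $N$ independent points from $\nu$ shows that $E(w^0)\le1/(2N)$. For large $N$ we thus have $E(w^0)<\delta\le E(w^1)$. Let $w,z,\eta,\kappa,\delta'$ be given by Lemma 3, and $M$ by Lemma 4. These depend only on $\psi$, $\nu$ and $\varepsilon$.

Take anchors of masses $(1-\eta)w_i>0$ at the points $z_i$. For each triple $(k,i,l)$ with $a_k>0$, $2\le i\le N$ and $1\le l<M$, take a probe with time $k$, partner $i$, ratio $l/M$ and mass

$$\frac{\eta\,a_k}{(N-1)(M-1)}.\tag{12}$$

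By Lemma 3(a) and descent, $F(\mu_k)\le\delta'<\varepsilon^2/2$ for all $s$ and $k$. Choose $s$ by Lemma 1, with $\varphi_k(s,x)=f_{\mu_k(s)}(x)$.

Fix $k$ with $a_k>0$. Lemma 3(b) gives $i$ such that $|f_{\mu_k}(y_i^k)-f_{\mu_k}(y_1^k)|\ge\kappa$. The probes $(k,i,l)$ then lie on the $M-1$ equally spaced levels between these two values. By Lemma 4, $|\nabla f_{\mu_k}|\ge1/M$ at one of them. Hence $g_k^2\ge\eta a_k/(NM^3)$. ∎

### B.5 Proof of Corollary 1

Decrease $\varepsilon$ if necessary so that Proposition 1 applies. We may assume that $(b_k)$ is not identically zero. In part 1, necessity follows from (4), and sufficiency from Theorem 2 with $a_k=b_k/\sum_jb_j$. For part 2, apply Theorem 2 with $a_k=(b_k-b_{k+1})/b_0$, and use the first inequality of (4). ∎

### B.6 Proof of Theorem 3

Near a collision of two point masses, the update (7) is discontinuous. We therefore use uniform measures on spheres as particles.

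**Reduction to radii.** Identify a rotation-invariant measure without an atom at $0$ with the law of its radius on $(0,\infty)$. Such a measure is atomless on $\mathbb R^d$, since $d\ge2$. Let $\Theta$ be uniform on the unit sphere, and set

$$\Gamma(r,r')=-\mathbb E|re_1-r'\Theta|,\qquad Q(x)=\mathbb E\,\frac{x-\Theta_1}{|xe_1-\Theta|},\qquad Q_\mu(r)=\int Q(r/r')\,d\mu(r').$$

The function $Q$ is continuous on $[0,\infty)$, by dominated convergence and because $\Theta$ has no atoms. Its integrand is strictly increasing in $x$ whenever $\Theta\ne\pm e_1$. Hence $Q$ increases strictly from $Q(0)=0$ to $Q(\infty)=1$, and $Q_\mu$ is an increasing homeomorphism from $(0,\infty)$ onto $(0,1)$.

We have $R_\mu(x)=Q_\mu(|x|)\,x/|x|$, and $V$ is strictly convex with $\nabla V=R_\nu$. So (7) preserves rotation invariance, and it acts on radii by the increasing map

$$r\mapsto Q_\nu^{-1}(Q_\mu(r)).\tag{13}$$

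In radial variables, $F$ has the form used in Lemma 3, with kernel $\Gamma$ and $W=-\int\Gamma(\cdot,r')\,d\nu(r')$. Moreover,

$$f_\mu'=Q_\nu-Q_\mu,\qquad g_k^2=\int|f_{\mu_k}'|^2\,d\mu_k .$$

**Choice of the anchors.** Let $F_*$ be the infimum of $F$ over radial laws having an atom of mass at least $\frac12$. Convergence in Energy Distance implies weak convergence [18, Proposition A.4]. Weak convergence to the atomless radial law of $\nu$ implies uniform convergence of distribution functions, which excludes such atoms. Hence $F_*>0$. Set $\delta=\min(F_*,\varepsilon^2/2)$.

Since $|f_\mu'|\le1$, we have $F(\mu)=\frac12\int f_\mu\,d(\mu-\nu)\le\frac12W_1(\mu,\nu)$, where $W_1$ is the 1-Wasserstein distance between the radial laws. We can therefore choose $N\ge2$ positive radii whose uniform law has $F<\delta$. Let $\beta=1/(4N)$. Let $\Omega\subset(0,\infty)$ be a compact interval containing these radii and the set

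$$Q_\nu^{-1}\big([\,\beta Q(1),\ 1-\beta(1-Q(1))\,]\big).$$

Take $w^0$ uniform and $w^1=\frac12w^0+\frac12(1,0,\dots,0)$. Then $E(w^0)<\delta\le E(w^1)$ on $\Omega$, so Lemma 3 applies. The resulting anchors have masses $(1-\eta)w_i\ge\beta$.

**The particles stay in $\Omega$.** Because (13) is increasing, every probe remains between the smallest and the largest anchor. At any radius $r$ in that range, these two anchors give

$$Q_\mu(r)\ge\beta Q(1),\qquad1-Q_\mu(r)\ge\beta(1-Q(1)).$$

So (13) sends every particle into $\Omega$. By induction and dominated convergence, all positions are continuous in $s$. Particles starting together stay together, and $F$ is nonincreasing by majorization.

**Placing the probes.** The functions $f_\mu'$, for $\mu$ supported in $\Omega$, are uniformly equicontinuous on $\Omega$. Choose $M\ge2$ such that they vary by at most $\kappa/(2|\Omega|)$ on intervals of length $|\Omega|/M$. Take the probes (12), and apply Lemma 1 with $\varphi_k(s,r)=r$. By Lemma 3(a), $F(\mu_k)\le\delta'<\varepsilon^2/2$ for all $k$.

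Fix $k$ with $a_k>0$. Lemma 3(b) and the mean value theorem give an index $i$, with $y_i^k\ne y_1^k$, and a radius between these two at which $|f_{\mu_k}'|\ge\kappa/|\Omega|$. The probes $(k,i,l)$ divide this interval into $M$ equal parts. At one of them, $|f_{\mu_k}'|\ge\kappa/(2|\Omega|)$. Therefore

$$g_k^2\ge\frac{\eta\,\kappa^2}{4NM|\Omega|^2}\,a_k .\qquad∎$$
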